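# When Can Dyads Be Split at Random? An Exact Criterion for Cross Fitting with Dyadic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double/debiased machine learning for dyadic data splits nodes into folds, because splitting observations lets the training and evaluation samples share nodes. We determine when this precaution is needed. The worst-case over-fitting bias of conventional cross fitting is governed, from above and below, by the probability that a dyad's covariates re-identify one of its nodes among the $N$ sampled nodes. Suppose the distribution is fixed, node types are estimable, and the score is regular and non-degenerate. Then conventional cross fitting is valid for all learners with error $o_P(N^{-1/4})$ if and only if this probability is $O(N^{-1/2})$. We also give the exact criterion for distributions that change with $N$. In the Gaussian logit design of Chiang, Ma, Rodrigue and Sasaki (2021) with $p$ controls, it reads $(9/4)^p=O(N)$.

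## 1 Introduction

Cross fitting allows a researcher to use a machine learner about which little is known except its convergence rate. With dyadic data, a random split of the observations places nearly every node in both the training and the evaluation sample, so the usual independence argument is unavailable. Chiang, Ma, Rodrigue and Sasaki (2021; hereafter CMRS) therefore split the nodes. This has a cost: with $K$ folds, they evaluate the score on only about $1/K$ of the dyads. They argue that conventional cross fitting fails, and support this with simulations.

This paper asks for which dyadic distributions it actually fails. A nuisance estimate is a function of the covariates. It can carry what it has learned about a node over to a held-out dyad only to the extent that the covariates of that dyad reveal the node. We turn this observation into three results.

First, the over-fitting error of any learner is at most a constant times its mean squared error plus a re-identification probability, up to a term of order $1/N$. No complexity or stability condition is imposed. If the residuals have node effects and node types are estimable, the bound is attained. This gives a necessary and sufficient condition for validity (Theorems 1 and 2).

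Second, for a fixed distribution the condition takes a simple form. Let $L_1$ and $L_2$ be the likelihood ratios of a dyad's covariates given one node and given both nodes, relative to their marginal law. At the rate $N^{-1/4}$, the condition is
$$P(L_1>t)=O(t^{-1/2})\qquad\text{and}\qquad P(L_2>t)=O(t^{-1/4}).$$
For scores with a positive cross derivative, it is necessary whatever the dependence among the outcomes (Theorem 3).

Third, in the simulation design of CMRS, conventional cross fitting is valid for all such learners with up to $\log N/\log(9/4)+O(1)$ controls, and with no more (Theorem 4).

**1.1. Relation to the Econometrics Literature:** Chernozhukov et al. (2018) develop cross fitting for independent data. Chiang, Kato, Ma and Sasaki (2022) and CMRS restore independence across folds for multiway and dyadic data. Chen and Chiang (2026) dispense with splitting under entropy conditions, and Cao and Leung (2025) do so under stability conditions. These papers give sufficient conditions on the folds or on the learner. Our condition concerns the law of the covariates, and it is also necessary.

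The closest work is Balkus, Laith and Hejazi (2026), who recommend splitting correlated units as if they were independent. Their main theorem concerns the empirical process term centred at the conditional law of the evaluation data given the training data. The conditional mean remains as a separate bias. Neyman orthogonality holds under the marginal law and does not control this bias, which is the quantity we characterize. Gradina (2026) studies which valid split minimizes the variance for linear smoothers. We know of no earlier necessary and sufficient condition.

**1.2. Relation to the Learning and Information Theory Literature:** Leakage through shared units is well documented for cross-validation (Park and Marcotte, 2012; Rabinowicz and Rosset, 2022). Our upper bound adapts the truncation of likelihood ratios used in soft covering (Han and Verdú, 1993; Hayashi, 2006; Cuff, 2013), with the sampled nodes as the random codebook. The posterior draw in Section 2.3 is a likelihood decoder in the sense of Yassaee, Aref and Gohari (2013). Offsetting a supremum by a squared norm follows Liang, Rakhlin and Sridharan (2015).

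## 2 The Conventional Double/Debiased Machine Learning with Dyadic Data

The law of the data may depend on $N$. Positive constants $c$ and $C$, and those implicit in $\lesssim$, do not depend on $N$, on the learner, or on the parameter $\lambda$ below. Let $\mathcal E$ be the set of the $M=N(N-1)/2$ unordered pairs of nodes.

### 2.1 The Model

We observe $W_{ij}$ for $i\ne j$ in $\{1,\dots,N\}$. Each $W_{ij}$ contains covariates $X_{ij}$ with law $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The scalar parameter $\theta_0$ and the nuisance function $\eta_0$, which has a fixed number of coordinates, satisfy
$$E[\psi_0(W_{12})]=0,\qquad E[\xi(W_{12})\mid X_{12}]=0,\tag{2.1}$$
where $\psi_0(w)=\psi(w;\theta_0,\eta_0(x))$ and $\xi(w)=\partial_v\psi(w;\theta_0,v)|_{v=\eta_0(x)}$. The second equation is Neyman orthogonality for unrestricted nuisance functions.

**Example 1 (Logit Dyadic Link Formation Models).** Let $\Lambda$ be the logistic function and $E[Y\mid D,X]=\Lambda(I)$, with $I=D\theta_0+b_0(X)$. Take $v=(m,b)$ and
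$$\psi=\{Y-\Lambda(D\theta+b)\}(D-m),\qquad m_0(X)=\frac{E[\Lambda'(I)D\mid X]}{E[\Lambda'(I)\mid X]}.$$
This is the score of CMRS, with their weighted linear projection replaced by the weighted conditional mean so that (2.1) holds. The first coordinate of $\xi$ is $\xi_1=\Lambda(I)-Y$.

### 2.2 The Conventional Cross Fitting

Fix $K\ge2$. Assign the pairs in $\mathcal E$ to folds $S_1,\dots,S_K$ uniformly, independently of each other and of the data. Thus $W_{ij}$ and $W_{ji}$ stay together. Write
$$\mathbb E_{N,k}[g]=\frac1{N(N-1)}\sum_{(i,j):\{i,j\}\in S_k}g(W_{ij}),\qquad \mathbb E_N=\sum_k\mathbb E_{N,k}.$$

A *learner* is a measurable rule that maps the indexed observations outside $S_k$ to a function $\hat\eta_k$. We require that its error $\Delta_k=\hat\eta_k-\eta_0$ satisfy $\sup_x|\Delta_k(x)|\le1$. The rule may depend on $N$ and on the law of the data. The estimator $\tilde\theta$ minimizes $|\hat\Psi|$ over $\Theta$, where
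$$\hat\Psi(\theta)=\sum_k\mathbb E_{N,k}[\psi(W;\theta,\hat\eta_k(X))].$$
With $\hat\psi_{ij}$ denoting the fitted scores, the dyadic robust variance estimator is
$$\hat\sigma^2=\frac{\hat\Gamma}{\hat\Psi'(\tilde\theta)^2},\qquad \hat\Gamma=\frac1N\sum_i\Big\{\frac1{N-1}\sum_{j\ne i}(\hat\psi_{ij}+\hat\psi_{ji})\Big\}^2.$$
The over-fitting error and the held-out mean squared error are
$$B_N=\hat\Psi(\theta_0)-\mathbb E_N[\psi_0],\qquad d_N^2=\sum_k\mathbb E_{N,k}[|\Delta_k(X)|^2].$$

Put $J(\theta)=E[\partial_\theta\psi(W_{12};\theta,\eta_0(X_{12}))]$ and $J_0=J(\theta_0)$, and let $0<r_N\le N^{-1/4}$. We call conventional cross fitting **$r_N$-valid** if every learner with $\max_k\|\Delta_k\|=o_P(r_N)$ yields
$$\sqrt N(\tilde\theta-\theta_0)=-J_0^{-1}\sqrt N\,\mathbb E_N[\psi_0]+o_P(1).\tag{2.2}$$

### 2.3 The Re-identification Probability

We state joint exchangeability and dissociation through the Aldous–Hoover–Kallenberg representation.

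**Assumption 1 (Sampling).** $W_{ij}=\tau_N(U_i,U_j,U_{\{i,j\}})$, where $(U_i)$ and $(U_{\{i,j\}})$ are independent i.i.d. families in standard Borel spaces.

A *node type* is a function $A_i=a_N(U_i)$ such that the law of $X_{12}$ given $(U_1,U_2)$ depends only on $(A_1,A_2)$. The choice $A_i=U_i$ is always available. Fix a node type, with law $P_A$.

For $e=\{i,j\}$, let $W_e^*$ be $W_{ij}$ or $W_{ji}$ according to an independent fair coin, and let $X_e^*$ be its covariates. We drop the subscript when $e=\{1,2\}$. Let $P_1$ and $P_2$ be the laws of $(X^*,A_1)$ and $(X^*,A_1,A_2)$, and define
$$L_1=\frac{dP_1}{d(\mu\otimes P_A)},\qquad L_2=\frac{dP_2}{d(\mu\otimes P_A\otimes P_A)}.$$
Each ratio equals $\infty$ on the singular part, and we take $L_2$ symmetric in the two types. When no arguments are shown, $L_j$ is evaluated under $P_j$. For $\lambda\ge1$, set
$$\pi_{j,N}(\lambda)=E\Big[1\wedge\frac{L_j}{\lambda N^j}\Big],\qquad \pi_N(\lambda)=\pi_{1,N}(\lambda)+\pi_{2,N}(\lambda).$$

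To interpret $\pi_N$, let $Q_e$ be the law of $X_e^*$ given the node types, and put
$$\bar Q=\frac1M\sum_eQ_e,\qquad Q_i=\frac1M\sum_{e\ni i}Q_e,\qquad w_i=\frac{dQ_i}{d(\lambda\mu+\bar Q)},\qquad \iota_N(\lambda)=E\sum_i\int w_i\,dQ_i.$$
We use jointly measurable versions of densities throughout.

Draw a covariate vector from a random sampled pair with probability $1/(1+\lambda)$, and from two fresh nodes otherwise. An observer who knows $A_1,\dots,A_N$ guesses its origin by drawing from the posterior. Given that the vector came from the sample, $\iota_N(\lambda)$ is the expected number of its nodes that the guess gets right. This is within a factor of two of the probability of getting at least one right.

**Proposition 1.** *Under Assumption 1, $\pi_N(\lambda)/5\le\iota_N(\lambda)\le C\pi_N(\lambda)$ for all $\lambda\ge1$, with $C$ universal.*

## 3 Theory of the Conventional Cross Fitting

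**Assumption 2 (Score Regularity).** Equation (2.1) holds, and:

1. $\Theta$ is a compact interval of length at most $C$ that contains $[\theta_0-c,\theta_0+c]$, and $|J(\theta)|\ge c$ on $\Theta$.
2. For $\theta\in\Theta$ and $|v-\eta_0(x)|\le1$, the score is twice continuously differentiable in $(\theta,v)$. Its first and second derivatives in $v$ are bounded by $F(w)$. The score and all its derivatives up to order two are bounded by $G(w)$, where $1\le F\le G$.
3. $E[F(W_{12})^2\mid X_{12},A_1,A_2]\le C$ and $E[G(W_{12})^4]\le C$.
4. $\Gamma=E[\zeta_1^2]\ge c$, where $\zeta_i=E[\psi_0(W_{ij})+\psi_0(W_{ji})\mid U_i]$.

Part 4 is the non-degeneracy condition of CMRS. With $\ell_N=1/(\sqrt N r_N^2)\ge1$, our criterion is
$$\lim_{\kappa\to\infty}\ \limsup_{N\to\infty}\ \sqrt N\,\pi_N(\kappa\ell_N)=0.\tag{C}$$

**Theorem 1 (Over-Fitting Bound).** *Suppose Assumptions 1 and 2 hold. For every learner and every $\lambda\ge1$,*
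$$E|B_N|+E[d_N^2]\lesssim\lambda\sum_kE\|\Delta_k\|^2+\pi_N(\lambda)+N^{-1}.\tag{3.1}$$
*If (C) holds, conventional cross fitting is $r_N$-valid, and $\sqrt N(\tilde\theta-\theta_0)/\hat\sigma\leadsto N(0,1)$ for every learner with $\max_k\|\Delta_k\|=o_P(r_N)$.*

For a converse, a learner must be able to find out about the nodes from the training data. For finite measures, let $H^2(\mathsf m,\mathsf m')=\int(\sqrt{d\mathsf m}-\sqrt{d\mathsf m'})^2$.

**Assumption 3 (Estimable Types).** There are probability measures $\hat Q_{e,k}$, computed from the observations outside $S_k$, such that
$$h_N:=N^{-1}+\max_k\frac1M\sum_{e\in\mathcal E}E[H^2(\hat Q_{e,k},Q_e)]=o(N^{-1/2}).$$

This is automatic when $W_{ij}$ records $(A_i,A_j)$, because a given node is missing from a training sample with probability $K^{-(N-1)}$. We verify it for latent types in the proof of Theorem 4.

**Assumption 4 (Node Effects).** $\psi(w;\theta_0,v)$ is affine in $v_1$, and $|\xi_1|\le1$. The variables $R_i=E[\xi_1(W^*_{\{i,j\}})\mid U_i]$ satisfy
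$$E[R_1\mid A_1]=0,\qquad E[\xi_1(W^*)R_1\mid X^*,A_1,A_2]\ge c.$$

The display holds when the residual array has non-degenerate node effects and is generated independently of the covariates and types.

**Theorem 2 (Converse).** *Suppose Assumptions 1–4 hold.*

1. *For every $\lambda\ge1$ and $t\in(0,1]$, there is a learner with*
$$\lambda E\|\Delta_k\|^2\lesssim t^2\{\pi_N(\lambda)+h_N\},\qquad E[B_N]\ge t\{c\,\pi_N(\lambda)-Ch_N\}.$$
2. *If (C) fails, conventional cross fitting is not $r_N$-valid.*
3. *Suppose $\sqrt N\pi_N(\ell_N)\to\infty$ along a subsequence. Along it, some learner has $\max_k\|\Delta_k\|=o_P(r_N)$ and $d_N=o_P(N^{-1/4})$, while $\sqrt N|\tilde\theta-\theta_0|/\hat\sigma\to\infty$ in probability.*

*These conclusions also hold if, in Assumptions 3 and 4 and in the definition of $\pi_N$, the pair $(X,A)$ is replaced by a function $Z$ of $X$ and a node type for $Z$.*

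Under Assumptions 1–4, therefore, (C) is necessary and sufficient. In part 3, coverage tends to zero although the learner is accurate both on fresh dyads and on the held-out dyads.

For a fixed law, node effects in the residual can be replaced by curvature of the score.

**Assumption 5 (Curvature).** $\partial_{v_1}\partial_{v_2}\psi(w;\theta_0,v)\ge c$ whenever $|v-\eta_0(x)|\le1$.

**Theorem 3 (Fixed Distributions).** *Suppose Assumptions 1 and 2 hold and the model does not depend on $N$. Let $r_N=N^{-\alpha}$ with $\alpha\ge1/4$, and put $a_j=1/(2j-1+4\alpha)$. The following are equivalent:*

1. *Condition (C).*
2. *$\pi_N(\ell_N)=O(N^{-1/2})$.*
3. *$P(L_j>t)=O(t^{-a_j})$ as $t\to\infty$, for $j=1,2$.*

*Under Assumption 3 and either Assumption 4 or 5, each is equivalent to $r_N$-validity.*

For $\alpha=1/4$ we have $\ell_N=1$, $a_1=1/2$ and $a_2=1/4$. By Markov's inequality, it then suffices that $P_1$ and $P_2$ have finite Rényi divergences of orders $3/2$ and $5/4$, respectively, from the product laws.

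## 4 Application to Dyadic Link Formation Models

### 4.1 Covariates Built from Node Attributes

In Example 1, $\partial_m\partial_b\psi=\Lambda'(D\theta_0+b)$, so Assumption 5 holds if the index $I$ is bounded. It always holds for the partially linear score $(Y-D\theta-b)(D-m)$.

**Corollary 1.** *In the setting of Theorem 3, suppose Assumption 5 holds and $W_{ij}$ records $(A_i,A_j)$.*

1. *If some coordinate of $X_{12}$ is a function of $(A_1,A_2)$ with an atomless law, conventional cross fitting is not $N^{-\alpha}$-valid for any $\alpha\ge1/4$.*
2. *If $X_{ij}=(A_i,A_j)$ with $A_i$ discrete, it is $N^{-1/4}$-valid if and only if the expected number of distinct values among $A_1,\dots,A_N$ is $O(\sqrt N)$.*

Part 1 covers bilateral distances and sums of log GDPs. It supports splitting nodes in applications such as the study of trade agreements in CMRS.

### 4.2 The Gaussian Logit Design

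The simulation design of CMRS, with $p=p_N\ge1$ controls, is
$$(D_{ij},X_{ij})=\tfrac13\{(\tilde D_i,\tilde X_i)+(\tilde D_j,\tilde X_j)+(\tilde D_{ij},\tilde X_{ij})\},$$
$$Y_{ij}=1\big\{\Phi\big((\tilde\varepsilon_i+\tilde\varepsilon_j+\tilde\varepsilon_{ij})/\sqrt3\big)\le\Lambda(D_{ij}\theta_0+X_{ij}'\beta_0)\big\}.$$
The vectors $(\tilde D,\tilde X)$ are $N(0,\Sigma)$ with $\Sigma_{rs}=5^{-|r-s|}$, and the $\tilde\varepsilon$ are standard normal. All these shocks are independent and unobserved. Further, $\theta_0=1$ and $\beta_{0,l}=2(-2)^{-l}1\{l\le\sqrt N\}$. We use the score of Example 1, with $\Theta$ a sufficiently small fixed interval around $\theta_0$. Define
$$\mathcal K_j(s)=-\frac s2\log\Big(1-\frac j3\Big)-\frac12\log\Big(1-\frac{js^2}3\Big),\qquad \rho^*(\alpha)=\min_{j=1,2}\ \max_{0<s\le1}\frac{s(2j-1+4\alpha)-1}{2\mathcal K_j(s)}.$$

**Theorem 4 (Dimension Threshold).** *In this design:*

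1. *Conventional cross fitting is $N^{-1/4}$-valid if and only if $(9/4)^p=O(N)$.*
2. *Let $\alpha\ge1/4$ and $p/\log N\to\rho\in[0,\infty]$. It is $N^{-\alpha}$-valid if $\rho<\rho^*(\alpha)$, and not if $\rho>\rho^*(\alpha)$.*

*In each case of failure, the conclusion of part 3 of Theorem 2 holds.*

Numerically, $\rho^*(1/4)\approx1.23$ and $\rho^*(1/2)\approx2.15$. Even a parametric learning rate therefore permits only logarithmically many controls. For comparison, $(9/4)^p=100$ at $p\approx5.7$, whereas the simulations of CMRS have $N\le100$ and $p\ge25$.

## 5 Summary and Discussions

Whether a convergence rate justifies conventional cross fitting depends on how well the covariates identify the nodes. Strong dependence among outcomes is harmless when (C) holds. When (C) fails, an accurate learner can produce a bias that dominates the dyadic robust standard error.

The learners in our converses use only training observations, but they are constructed with knowledge of the population law. They show that a rate condition cannot guarantee validity. They do not show that a particular algorithm, such as the lasso, fails. Our results also assume bounded nuisance errors and fixed $K$, and do not treat product-rate conditions in which one nuisance converges more slowly than $N^{-1/4}$.

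# Appendix

## A Lemmas for Dyadic Asymptotic Theory

Write $U=(U_1,\dots,U_N)$ and $\|f\|_\lambda^2=\int f^2\,d(\lambda\mu+\bar Q)$. For a real function $\varphi$ and a set $S\subset\mathcal E$, define the signed measure
$$\nu^\varphi_S(\mathcal B)=\frac1M\sum_{e\in S}E[\varphi(W_e^*)1\{X_e^*\in\mathcal B\}\mid U].$$
The three lemmas below are proved in Appendix C. We apply the first to $S=S_k$ conditionally on the folds.

**Lemma 1 (Dyadic Soft Covering).** *Suppose Assumption 1 holds and $E[\varphi(W_{12})^2\mid X_{12},A_1,A_2]\le C$. Fix $S$ and $\lambda\ge1$. There is a function $\Xi\ge0$ of $U$, with $E[\Xi^2]\lesssim\pi_N(\lambda)$, such that almost surely the following hold for all bounded Borel $f$.*

1. *If $E[\varphi(W_{12})\mid X_{12}]=0$, then $|\int f\,d\nu_S^\varphi|\le\Xi\|f\|_\lambda$.*
2. *If $\varphi\ge0$ and $|f|\le1$, then $\int f^2d\nu_S^\varphi\lesssim\lambda\|f\|^2+\Xi^2$.*

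**Lemma 2 (Linearization).** *Suppose Assumptions 1 and 2 hold and $d_N=o_P(1)$. Then $\sqrt{N/\Gamma}\,\mathbb E_N[\psi_0]\leadsto N(0,1)$, $\hat\sigma^2=\Gamma/J_0^2+o_P(1)$, and, with probability tending to one,*
$$\tilde\theta-\theta_0=-\{J_0+o_P(1)\}^{-1}\{\mathbb E_N[\psi_0]+B_N\}.$$
*In particular, (2.2) holds if and only if $\sqrt NB_N=o_P(1)$.*

**Lemma 3 (Hellinger Inequalities).** *For finite measures:*

1. *$H^2(\sum_l\mathsf m_l,\sum_l\mathsf m_l')\le\sum_lH^2(\mathsf m_l,\mathsf m_l')$, and $|\sqrt{\mathsf m(\mathcal B)}-\sqrt{\mathsf m'(\mathcal B)}|\le H(\mathsf m,\mathsf m')$.*
2. *Let $f=d(\mathsf m_+-\mathsf m_-)/d(\mathsf m_++\mathsf m_-)$, and define $f'$ likewise from $\mathsf m'_\pm$, both with values in $[-1,1]$. Then*
$$\int(f-f')^2d(\mathsf m_++\mathsf m_-)\le4H^2(\mathsf m_+,\mathsf m_+')+4H^2(\mathsf m_-,\mathsf m_-').$$

## B Proofs of the Main Results

We abbreviate $\pi_j=\pi_{j,N}(\lambda)$, $\pi=\pi_N(\lambda)$ and $\iota=\iota_N(\lambda)$. The symbol $E_0$ denotes expectation when the covariate vector has law $\mu$ and is independent of the nodes.

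### B.1 Proof of Proposition 1

Note that $\iota=E\sum_i\|w_i\|_\lambda^2$.

**Step 1 (Upper bound).** Append independent random signs $s_i$ to the $U_i$ and to the observations. Apply Lemma 1 to $\varphi(W_{ij})=(s_i+s_j)/2$, for which $\nu_{\mathcal E}^\varphi=\frac12\sum_is_iQ_i$. With $f=\frac12\sum_is_iw_i$, we get $\|f\|_\lambda^2=\int f\,d\nu^\varphi_{\mathcal E}\le\Xi\|f\|_\lambda$. Hence $\iota/4=E\|f\|_\lambda^2\le E[\Xi^2]\lesssim\pi$.

**Step 2 (Nodes).** Let $g_i(x)=1\wedge\{L_1(x,A_i)/(\lambda N)\}$. Then $E\sum_i\int g_i\,dQ_i=2\pi_1$, and
$$E_0[g_i^2]\le E_0[L_1g_i]/(\lambda N)\le\pi_1/(\lambda N).$$
By exchangeability,
$$E\sum_i\|g_i\|_\lambda^2=\{\lambda N+(N-2)\}E_0[g_1^2]+2E[g_1(X^*)^2]\le4\pi_1.$$
The Cauchy–Schwarz inequality gives $(2\pi_1)^2\le4\pi_1\iota$, so $\pi_1\le\iota$.

**Step 3 (Pairs).** For $e=\{i,j\}$, let
$$g_e(x)=\Big(1\wedge\frac{L_2(x,A_i,A_j)}{\lambda N^2}\Big)1\{L_1(x,A_i)\vee L_1(x,A_j)\le\lambda N\}.$$
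Put $\pi'=E[g_e(X_e^*)]$. Then $\pi'\ge\pi_2-2\pi_1$ and $E_0[g_e^2]\le\pi'/(\lambda N^2)$.

If $e$ shares exactly one node with $\{1,2\}$, the indicator gives $E[g_e(X^*)^2]\le\lambda NE_0[g_e^2]$. Separating the pairs that share zero, one and two nodes with $\{1,2\}$,
$$E\sum_e\|g_e\|_\lambda^2\le(\lambda M+M+2N\cdot\lambda N)E_0[g_e^2]+\pi'\le4\pi'.$$

Let $w_e=M^{-1}dQ_e/d(\lambda\mu+\bar Q)$. Since $E\sum_e\int g_ew_e\,d(\lambda\mu+\bar Q)=\pi'$, Cauchy–Schwarz gives $E\sum_e\|w_e\|_\lambda^2\ge\pi'/4$. Also $\sum_iw_i^2\ge2\sum_ew_e^2$, so $\pi'\le2\iota$. Therefore $\pi\le3\pi_1+\pi'\le5\iota$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal H_k$ be generated by the folds, $U$, and the shocks $U_e$ with $e\notin S_k$. Given $\mathcal H_k$, the function $\Delta_k$ is fixed and the pairs $(W_{ij},W_{ji})$, $\{i,j\}\in S_k$, are independent. By Taylor's theorem,
$$|B_N|+d_N^2\lesssim\sum_k\big|\mathbb E_{N,k}[\xi'\Delta_k]\big|+\sum_k\mathbb E_{N,k}[F|\Delta_k|^2].$$

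The conditional mean of $\mathbb E_{N,k}[F|\Delta_k|^2]$ is at most $\int|\Delta_k|^2d\nu^F_{\mathcal E}$. By part 2 of Lemma 1, the expectation of this integral is $\lesssim\lambda E\|\Delta_k\|^2+\pi$. Since $\bar Q\le\nu^F_{\mathcal E}$, the same bound holds for $E\|\Delta_k\|_\lambda^2$.

The conditional variance of $\mathbb E_{N,k}[\xi'\Delta_k]$ has expectation at most $E[F^2]/M\lesssim N^{-2}$. Its conditional mean is $\sum_l\int\Delta_{k,l}\,d\nu^{\xi_l}_{S_k}$. By part 1 of Lemma 1, each summand is at most $\Xi^2+\|\Delta_k\|_\lambda^2$ in absolute value. This proves (3.1).

Now let $\max_k\|\Delta_k\|=o_P(r_N)$. Choose $\delta_N\to0$ with $P(\max_k\|\Delta_k\|>\delta_Nr_N)\to0$, and replace $\hat\eta_k$ by $\eta_0$ whenever $\|\Delta_k\|>\delta_Nr_N$. The new learner agrees with the old one with probability tending to one. For it, (3.1) with $\lambda=\kappa\ell_N$ gives
$$\sqrt N\{E|B_N|+E[d_N^2]\}\lesssim\kappa\delta_N^2+\sqrt N\pi_N(\kappa\ell_N)+N^{-1/2}.$$
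Let $N\to\infty$ and then $\kappa\to\infty$, and apply Lemma 2. ∎

### B.3 Proof of Theorem 2

Write $\nu_S=\nu_S^{\xi_1}$.

**Step 1 (An infeasible perturbation).** For $e=\{i,j\}$, put $R_e=(R_i+R_j)/4$. Define
$$f=\frac{d(M^{-1}\sum_eR_eQ_e)}{d(\lambda\mu+\bar Q)}=\frac14\sum_iR_iw_i,\qquad T=\int f\,d\nu_{\mathcal E}.$$
Given the types, the $w_i$ and $\bar Q$ are fixed, and the $R_i$ are independent, centred and bounded by one. Hence $E\|f\|_\lambda^2\le\iota/16\lesssim\pi$. Moreover,
$$E[T]=\frac1{4M}\sum_e\sum_lE[\xi_1(W_e^*)R_lw_l(X_e^*)].$$
Terms with $l\notin e$ vanish because $E[R_l\mid A_l]=0$. For $l\in e$, condition on $X_e^*$ and all the types, and use Assumption 4. With Proposition 1, this gives $E[T]\ge c\iota/4\ge c\pi/20$.

**Step 2 (Concentration).** Let $n$, $n'$ and $q$ be densities of $M^{-1}\sum_eR_eQ_e$, $\nu_{\mathcal E}$ and $\lambda\mu+\bar Q$ with respect to a common measure. Then $T=\int nn'/q$ and $|n|,|n'|\le q$. On this convex cone, each partial derivative of $nn'/q$ is bounded by one.

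Replacing one $U_i$ changes each of the three measures by at most $2(N-1)/M=4/N$ in total variation norm. It therefore changes $T$ by at most $12/N$. The Efron–Stein inequality gives $\operatorname{Var}(T)\le72/N$. By Cantelli's inequality,
$$P(T\ge c\pi/40)\ge\frac{N\pi^2}{N\pi^2+C}.\tag{B.1}$$

**Step 3 (A feasible version).** Let $\hat R_{i,k}$ be the average of $\xi_1$ over the training observations that involve node $i$, or zero if there are none. Given $U_i$ and the folds, this is an average over partners of i.i.d. bounded variables with mean $R_i$. The number of partners is binomial with parameters $N-1$ and $1-1/K$, so $E(\hat R_{i,k}-R_i)^2\lesssim1/N$.

Define $\hat f_k$ as $f$, using $\hat R_{i,k}$ and $\hat Q_{e,k}$, and take a version with $|\hat f_k|\le1/2$. Apply Lemma 3 to
$$\mathsf m_\pm=\frac{\lambda\mu}2+\frac1M\sum_e\frac{1\pm R_e}2Q_e$$
and their estimated counterparts. The coefficients $(1\pm R_e)/2$ lie in $[1/4,3/4]$, where the square root is Lipschitz. Thus
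$$E\|\hat f_k-f\|_\lambda^2\lesssim h_N,\qquad E\|\hat f_k\|_\lambda^2\lesssim\pi+h_N.\tag{B.2}$$

Let $\hat\eta_k$ equal $\eta_0$ with $t\hat f_k$ added to its first coordinate. Since $\psi$ is affine in $v_1$,
$$B_N=t\Big\{T+\sum_k\int(\hat f_k-f)\,d\nu_{S_k}+\sum_k\Big(\mathbb E_{N,k}[\xi_1\hat f_k]-\int\hat f_k\,d\nu_{S_k}\Big)\Big\}.\tag{B.3}$$
By Lemma 1 and (B.2), the first sum has expected absolute value $\lesssim\sqrt{\pi h_N}$. Each term of the second sum has mean zero and variance at most $1/M$, given $\mathcal H_k$. Part 1 follows from Step 1, (B.2) and Young's inequality.

**Step 4 (Choice of $\lambda$ and $t$).** Suppose (C) fails. Since $\pi_N$ is nonincreasing, there are $\epsilon>0$, a subsequence, and $1\le\kappa_N\le N$ with $\kappa_N\to\infty$, such that $\pi=\pi_N(\kappa_N\ell_N)\ge\epsilon N^{-1/2}$. Off the subsequence, take $\hat\eta_k=\eta_0$. On it, take
$$\lambda=\kappa_N\ell_N,\qquad u_N=\kappa_N^{1/3}\wedge\sqrt N\pi,\qquad t=\frac{u_N}{\sqrt N\pi}\le1.$$
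Because $h_N=o(\pi)$, (B.2) gives
$$E\|\Delta_k\|^2\lesssim t\pi/\lambda\le\kappa_N^{-2/3}r_N^2,\qquad E[d_N^2]\lesssim t^2\pi\le u_N/\sqrt N\to0.$$
By (B.3), $\sqrt NB_N=u_N\{T/\pi+o_P(1)\}$. Since $u_N\ge1\wedge\epsilon$, (B.1) shows that this is not $o_P(1)$. Lemma 2 gives part 2.

For part 3, take $\kappa_N=\{\sqrt N\pi_N(\ell_N)\}^{1/2}$. Since $\pi_N(\kappa\ell)\ge\pi_N(\ell)/\kappa$, we have $\sqrt N\pi\ge\kappa_N$. Then $u_N=\kappa_N^{1/3}\to\infty$ and the probability in (B.1) tends to one, so $\sqrt NB_N\to\infty$ in probability. Also $E[d_N^2]\lesssim u_N^2/(N\pi)\le\kappa_N^{-1/3}N^{-1/2}$. Lemma 2 completes part 3.

Finally, $E[\xi_1\mid Z]=0$ for any function $Z$ of $X$, and $\xi_1$ is bounded. The same proof therefore applies with $\hat f_k$ a function of $Z$. ∎

### B.4 Proof of Theorem 3

**Step 1 (The three conditions).** Note that $\ell_NN^j=N^{1/(2a_j)}$, and that for $z>0$,
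$$P(L_j>z)\le E[1\wedge L_j/z]=z^{-1}\int_0^zP(L_j>t)\,dt.$$
As $a_j<1$, condition 3 gives $\sqrt N\pi_{j,N}(\kappa\ell_N)\lesssim\kappa^{-a_j}$, and hence conditions 1 and 2. Conversely, either of these gives $P(L_j>\kappa N^{1/(2a_j)})=O(N^{-1/2})$ for some $\kappa$. By monotonicity, this is condition 3.

Given Theorems 1 and 2, it remains to show invalidity under Assumptions 3 and 5 when condition 3 fails for some $j$.

**Step 2 (A set that is rare only in the population).** For each fixed $\kappa$, the sequence $\sqrt NP(L_j>\kappa\ell_NN^j)$ is unbounded. Choose a subsequence and $\kappa_N\to\infty$ such that
$$y_N=P(L_j>\kappa_N\ell_NN^j)\qquad\text{satisfies}\qquad\sqrt Ny_N\to\infty.$$
Let $\mathcal B$ be the set of $x$ at which $L_j>\kappa_N\ell_NN^j$ for the types of some $j$ distinct sampled nodes. A union bound and a change of measure give $E[\mu(\mathcal B)]\le y_N/(\kappa_N\ell_N)$.

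Put $\bar Q_k=M^{-1}\sum_{e\in S_k}Q_e$. Restricting the $j$ nodes to lie in $e$ bounds $Q_e(\mathcal B)$ below by a $[0,1]$-valued function of the two types in $e$, with mean $\bar y\ge y_N$. The resulting lower bound on $\bar Q_k(\mathcal B)$ has mean $\bar y/K$ and variance $\lesssim\bar y/N$. Hence $\bar Q_k(\mathcal B)\ge y_N/(2K)$ with probability tending to one.

**Step 3 (Estimating such a set).** Put $\hat Q_k=M^{-1}\sum_{e\in S_k}\hat Q_{e,k}$. By Lemma 3 and Assumption 3, the square roots of $\hat Q_k(\cdot)$ and $\bar Q_k(\cdot)$ differ by $o_P(\sqrt{y_N})$, uniformly over sets.

Let $\hat{\mathcal B}_k$ be the positive set in the Hahn decomposition of $\hat Q_k-\sqrt{\kappa_N}\ell_N\mu$, and let $q_k=\hat Q_k(\hat{\mathcal B}_k)$. Comparison with $\mathcal B$ shows that, with probability tending to one,
$$q_k\ge\frac{y_N}{3K},\qquad \mu(\hat{\mathcal B}_k)\le\frac{q_k}{\sqrt{\kappa_N}\ell_N}.$$
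Thus $\bar Q_k(\hat{\mathcal B}_k)/q_k\to1$ in probability. Given $\mathcal H_k$, the variable $\mathbb E_{N,k}[1\{X\in\hat{\mathcal B}_k\}]$ has mean $\bar Q_k(\hat{\mathcal B}_k)$ and variance at most $\bar Q_k(\hat{\mathcal B}_k)/M$. It therefore equals $q_k\{1+o_P(1)\}$.

**Step 4 (Three learners).** Choose $u_N\to\infty$ with $u_N=o(\sqrt{\kappa_N}\wedge\sqrt Ny_N)$. Let $f_k=t_k1_{\hat{\mathcal B}_k}$, where $t_k^2=\frac14\wedge\{u_N/(\sqrt Nq_k)\}$, and let $f_k=0$ off the subsequence.

Consider the learners that add $f_k$ to the first coordinate of $\eta_0$, to the second, and to both. Each has
$$\|\Delta_k\|^2\le2u_Nr_N^2/\sqrt{\kappa_N}=o(r_N^2),\qquad d_N^2=O_P(u_N/\sqrt N)=o_P(1).$$
By Assumption 5, their over-fitting errors satisfy
$$B_N^{(12)}-B_N^{(1)}-B_N^{(2)}\ge c\sum_k\mathbb E_{N,k}[f_k^2]=\frac{cKu_N}{\sqrt N}\{1+o_P(1)\}.$$
At least one of the three is not $o_P(N^{-1/2})$. By Lemma 2, that learner violates (2.2). ∎

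### B.5 Proof of Corollary 1

In part 1, the given coordinate of $X^*$ takes at most two values given the types, while its marginal law is atomless. Hence $L_2=\infty$ almost surely, and Theorem 3 applies.

In part 2, put $q_a=P(A_1=a)$. Almost surely, $1/(2q_{A_1})\le L_1\le1/q_{A_1}$ and $L_2\le1/(q_{A_1}q_{A_2})$. Since $1\wedge xy\le(1\wedge x)+(1\wedge y)$, the quantity $N\pi_N(1)$ is within constant factors of $\sum_a(1\wedge Nq_a)$. So is the expected number of distinct values, $\sum_a\{1-(1-q_a)^N\}$. Apply Theorem 3. ∎

### B.6 Proof of Theorem 4

**Step 1 (Assumption 2).** Take $A_i=\tilde X_i$. Write $D=X'\gamma_0+V$ for the linear projection. Then $V_{ij}=(\tilde V_i+\tilde V_j+\tilde V_{ij})/3$, where the $\tilde V$ are $N(0,24/25)$ and independent of all the $\tilde X$. The index is $I=V+X'\delta_0$, with $\delta_0=\beta_0+\gamma_0$. Its variance is bounded, because $\|\beta_0\|_2\le2$ and the eigenvalues of $\Sigma$ are at most $3/2$.

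We use the following consequence of Gaussian integration by parts. If $n\sim N(0,s^2)$, $g>0$ and $|g'|\le g$, then
$$|E[n\,g(n)]|\le s^2E[g(n)].\tag{B.4}$$
Since $|\Lambda''|\le\Lambda'$, this gives $m_0(X)=X'\gamma_0+\bar m(X)$ with $|\bar m|\le1/3$. Parts 2 and 3 of Assumption 2 then hold with $F=C(1+|V|)$ and $G=C(1+|D|)^2F$.

Next, $-J_0=E[\Lambda'(I)(V-\bar m)^2]\ge c$, because $\Lambda'(I)\ge e^{-|V|-|X'\delta_0|}/4$ and $(V-\bar m)^2\ge4/9$ when $|V|\ge1$. The function $J$ is Lipschitz uniformly in $N$, so part 1 holds for small $\Theta$.

For part 4, let $\phi=\Phi'$ and $g(t)=\phi(z)/\sqrt3$, where $z=\Phi^{-1}(\Lambda(t))$. Mills' inequality gives
$$|g'/g|=|z|\Phi(z)\{1-\Phi(z)\}/\phi(z)\le1.$$
Given all the $(\tilde D,\tilde X)$, the product $\xi_1(W_{12})\tilde\varepsilon_1$ has mean $g(I_{12})$. Apply (B.4) to $(\tilde V_2+\tilde V_{12})/3$, whose variance is at most $2/9$. This yields
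$$-E[\psi_0(W_{12})\tilde\varepsilon_11\{\tilde V_1\ge3\}]=E[g(I)(V-\bar m)1\{\tilde V_1\ge3\}]\ge\Big(1-\frac29-\frac13\Big)E[g(I)1\{\tilde V_1\ge3\}]\ge c.$$
Since $\zeta_1=2E[\psi_0(W_{12})\mid U_1]$, Cauchy–Schwarz bounds $\Gamma$ away from zero.

**Step 2 (Assumptions 3 and 4 for a subvector).** Let $\Sigma_X=\operatorname{Var}(\tilde X)$, and let $1\le p'\le p-1$ with $p'\lesssim\log N$. Take a $p'\times p$ matrix $O$ whose rows are orthonormal and orthogonal to $\Sigma_X^{1/2}\delta_0$. Then
$$Z_{ij}:=\sqrt3\,O\Sigma_X^{-1/2}X_{ij}=(A_i'+A_j'+A_{ij}')/\sqrt3.$$
The $A'$ are standard normal vectors, independent of all the shocks that determine $(Y,I)$, and $A_i'$ is a node type for $Z$. Hence $E[R_1\mid A_1']=0$, and
$$E[\xi_1R_1\mid Z^*,A_1',A_2']=E[R_1^2]\ge(E[R_1\tilde\varepsilon_1])^2=(E[g(I)])^2\ge c.$$
This is Assumption 4 for $Z$.

Let $\hat A_i'$ be $\sqrt3$ times the average of $Z_{ij}$ over the training partners $j$ of $i$, or zero if there are none. Then $E|\hat A_i'-A_i'|^2\lesssim p'/N$. Take $\hat Q_{e,k}$ Gaussian with mean $(\hat A_i'+\hat A_j')/\sqrt3$ and covariance one third of the identity. Bounding $H^2$ by the Kullback–Leibler divergence gives $h_N\lesssim(\log N)/N$. This is Assumption 3 for $Z$.

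**Step 3 (Likelihood ratios).** Let $x=\sqrt r\,a+\sqrt{1-r}\,n$, with $a$ and $n$ independent standard normals. The log likelihood ratio of $x$ given $a$ is
$$-\tfrac12\log(1-r)+\tfrac12(x-n)(x+n).$$
The factors $x-n$ and $x+n$ are independent, and the product of their variances is $4r$. The $s$-th moment of the ratio is therefore $(1-r)^{-s/2}(1-rs^2)^{-1/2}$ whenever $rs^2<1$.

After whitening, the coordinates are independent, with $r=j/3$ for $L_j$. Thus $E[L_j^s]=e^{p\mathcal K_j(s)}$ for $X$. The same formula holds for $Z$, with $p'$ in place of $p$.

**Step 4 (Part 1).** Here $\ell_N=1$. Put $y=(3/2)^p/\sqrt N$. Since $E[L_1]=(3/2)^p$ and $E[L_2]=3^p\le(3/2)^{3p}$,
$$\sqrt N\pi_N(\kappa)\le(y+y^3)/\kappa.$$
If $y$ is bounded, (C) holds and Theorem 1 applies.

Otherwise, work along a subsequence on which $y\to\infty$. Let $p'$ be the largest integer at most $p-1$ with $(3/2)^{p'}\le\sqrt N\log N$. Then $(3/2)^{p'}/\sqrt N\to\infty$ and $\log N/p'\to2\log(3/2)$. For $s>0$ and $z\ge0$ we have $1\wedge z\ge z-z^{1+s}$. Hence, for $Z$,
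$$\pi_{1,N}(1)\ge\frac{(3/2)^{p'}}N\Big[1-\exp\big\{p'[\mathcal K_1(1+s)-\mathcal K_1(1)]-s\log N\big\}\Big].$$
Now $\mathcal K_1'(1)=\frac12\log\frac32+\frac12<2\log\frac32$. For small fixed $s$, the bracket therefore tends to one. Thus $\sqrt N\pi_N(1)\to\infty$, and Theorem 2 applies to $Z$.

**Step 5 (Part 2).** Let $a_j$ be as in Theorem 3. For $s\in(0,1]$, the inequality $1\wedge z\le z^s$ gives
$$\pi_{j,N}(\ell_N)\le e^{p\mathcal K_j(s)}N^{-s/(2a_j)}.$$
If $\rho<\rho^*(\alpha)$, then for each $j$ some $s$ makes this $o(N^{-1/2})$. Hence (C) holds.

If $\rho>\rho^*(\alpha)$, choose $\rho'\in(\rho^*(\alpha),\rho)$ and use $Z$ with $p'=\lfloor\rho'\log N\rfloor$. Let $j$ attain the minimum in $\rho^*(\alpha)$, and put $z_0=1/(2a_j\rho')$.

By Cramér's theorem, $(\log L_j)/p'$ satisfies a large deviation principle whose good rate function is the convex conjugate $\mathcal K_j^*$. Varadhan's lemma applies to the function $0\wedge(z-z_0)$, which is continuous and bounded above (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 4.3.1). It gives
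$$\frac{\log\pi_{j,N}(\ell_N)}{p'}\to\sup_z\min_{0\le s\le1}\{s(z-z_0)-\mathcal K_j^*(z)\}=\min_{0\le s\le1}\{\mathcal K_j(s)-sz_0\}.$$
The equality uses the minimax theorem, as the objective is concave in $z$ and affine in $s\in[0,1]$. Since $\rho'>\rho^*(\alpha)$, the last minimum exceeds $-1/(2\rho')$. Hence $\sqrt N\pi_N(\ell_N)\to\infty$, and Theorem 2 applies. ∎

## C Proofs of the Results in Appendix A

### C.1 Proof of Lemma 1

By exchangeability, the hypotheses also hold for $W^*$. Let
$$\chi(x,a,b)=1\{L_1(x,a)\vee L_1(x,b)\le\lambda N,\ L_2(x,a,b)\le\lambda N^2\},$$
and write $\chi_e=\chi(X_e^*,A_i,A_j)$ for $e=\{i,j\}$. Then $P(\chi_e=0)\le2\pi$. Split $\nu_S^\varphi$ according to the value of $\chi_e$.

**Step 1 (The part with $\chi_e=0$).** Let
$$\Omega=\frac1M\sum_eE[\{1+\varphi(W_e^*)^2\}(1-\chi_e)\mid U].$$
Then $E[\Omega]\lesssim\pi$. This part of the measure has total variation at most $\Omega$. By Cauchy–Schwarz, its integral of $f$ is at most $\Omega^{1/2}(\int f^2d\bar Q)^{1/2}$ in absolute value.

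**Step 2 (The part with $\chi_e=1$).** Let $\bar\varphi(x,u,u')=E[\varphi(W^*)\mid X^*=x,U_1=u,U_2=u']$. Put $\omega=\bar\varphi L_2\chi$, which is symmetric in $(u,u')$. This part of the measure has $\mu$-density $M^{-1}\sum_{\{i,j\}\in S}\omega(x,U_i,U_j)$.

Define $\omega_1(x,u)=E[\omega(x,u,U_2)]$ and $\omega_0(x)=E[\omega_1(x,U_1)]$, and write the density as $(|S|/M)\omega_0+\tilde\omega$. A change of measure gives
$$E_0[\omega^2]=E[\bar\varphi^2L_2\chi]\le CE[L_2\chi]\le C\lambda N^2\pi_2.$$
The integral of $L_2\chi$ over the second type is at most $L_1$. By Cauchy–Schwarz, therefore,
$$E_0[\omega_1^2]\le E[\bar\varphi^2L_1\chi]\le C\lambda N\pi_1.$$
Only pairs that share a node are correlated, so
$$E\|\tilde\omega\|^2\le\frac{E_0[\omega^2]+2(N-2)E_0[\omega_1^2]}M\lesssim\lambda\pi.$$

**Step 3 (Conclusion).** In part 1, $\omega_0(x)=-E[\varphi(1-\chi)\mid X^*=x]$, so $\|\omega_0\|^2\lesssim\pi$. Since $\|f\|\le\lambda^{-1/2}\|f\|_\lambda$, we may take
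$$\Xi=\Omega^{1/2}+\|\omega_0\|+\lambda^{-1/2}\|\tilde\omega\|.$$
In part 2, $0\le\omega_0\le\sqrt C$ and $\|f^2\|\le\|f\|$. Hence
$$\int f^2d\nu_S^\varphi\le\Omega+(\sqrt C+\lambda)\|f\|^2+\|\tilde\omega\|^2/\lambda,$$
and we may take $\Xi^2=\Omega+\|\tilde\omega\|^2/\lambda$. ∎

### C.2 Proof of Lemma 2

Counting pairs that share a node gives $\operatorname{Var}(\mathbb E_N[g])\le4E[g^2]/N$. Together with the Lipschitz envelope $G$, this yields
$$\sup_\theta|\mathbb E_N[\partial_\theta\psi(W;\theta,\eta_0(X))]-J(\theta)|=o_P(1).$$
Replacing $\eta_0$ by $\hat\eta_k$ changes the average score and its $\theta$-derivative by at most $(\mathbb E_N[G^2])^{1/2}d_N=o_P(1)$. Hence $\hat\Psi(\theta_0)=o_P(1)$ and $\sup_\theta|\hat\Psi'-J|=o_P(1)$.

With probability tending to one, $\hat\Psi$ is thus strictly monotone and has a root within $2|\hat\Psi(\theta_0)|/c$ of $\theta_0$. The mean value theorem and the Lipschitz continuity of $J$ give the expansion.

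The variables $\psi_0(W_{ij})+\psi_0(W_{ji})-\zeta_i-\zeta_j$, for $i<j$, are centred and uncorrelated. Hence $\mathbb E_N[\psi_0]=N^{-1}\sum_i\zeta_i+O_P(1/N)$, and Lyapunov's theorem gives the normal limit.

Finally, $\hat\Gamma^{1/2}$ is a seminorm of the array of scores, bounded by twice its root mean square. The mean square of $\hat\psi-\psi_0$ is
$$\lesssim\mathbb E_N[G^2](\tilde\theta-\theta_0)^2+(\mathbb E_N[G^4])^{1/2}d_N=o_P(1),$$
so we may replace $\hat\psi$ by $\psi_0$. The $i$-th row average then differs from $\zeta_i$ by $O(1/N)$ in mean square. Therefore $\hat\Gamma=N^{-1}\sum_i\zeta_i^2+o_P(1)=\Gamma+o_P(1)$. ∎

### C.3 Proof of Lemma 3

The two claims of part 1 are the reverse triangle inequality in $\ell^2$ and in $L^2$.

For part 2, take densities with respect to a common measure. Write the square roots of the densities of $(\mathsf m_+,\mathsf m_-)$ as $z=|z|(\cos\vartheta,\sin\vartheta)$, and define $z'$ and $\vartheta'$ likewise. Then $f=\cos2\vartheta$. If $z'\ne0$,
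$$|z|\,|f-f'|\le2|z|\,|\sin(\vartheta-\vartheta')|\le2|z-z'|.$$
The outer inequality also holds if $z'=0$. Square and integrate. ∎
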